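# Measuring Linear Misspecification with Few Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well does the best linear model fit a given labeling? With random examples in dimension $d$, answering this takes about $\sqrt d$ labels. Chosen queries remove the dependence on $d$ for Gaussian and product distributions, but no such result was known for general correlated features. We settle the question for all log-concave distributions, and more generally for all distributions with a bounded Poincaré constant. For labels of bounded kurtosis, $\tilde O(1/\varepsilon^2)$ queries estimate the unexplained fraction of the variance to within $\varepsilon$. For arbitrary labels, $\tilde O(1/\varepsilon)$ queries evaluate the best linear predictor at a random test point. Both bounds are dimension-free and optimal up to logarithms in $1/\varepsilon$. For log-concave features, a further factor $\mathrm{polylog}(d)$ makes the errors relative to the optimal loss, however small it is. Each query, taken alone, is distributed exactly like the data. We also show that $\tilde\Omega(\sqrt d)$ labels remain necessary if queries come from a polynomial-size pool, or if the features are only assumed isotropic.

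## 1 Introduction

A linear model is rarely exact, and it is useful to know how wrong it is before paying for enough labels to fit it. Kong and Valiant (2018) call this *estimating learnability*. They show that, with known covariance, order $\sqrt d$ random examples are necessary and sufficient. When labels come from a simulator, an experiment or a trained model, the learner can choose its inputs. For Gaussian and product distributions, a number of queries independent of $d$ then suffices (Matulef et al. 2010; Saunshi et al. 2023).

These estimators use a noise operator whose eigenspaces are graded by polynomial degree. No such operator is available for, say, the uniform distribution on a general polytope. To our knowledge, nothing better than $\sqrt d$ was known there.

We start from an idea that Ghosh, Ray Chowdhury and Gopalan (2017) used for misspecified bandits. They write one feature vector as a combination of $d$ others and check whether the rewards obey the same relation. The unknown parameter cancels and only the deviation from linearity remains, which is visible provided it is not sparse. Such a relation involves $d+1$ points, as many as are needed to learn. We construct much shorter random relations among typical points.

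We ask two questions.

(a) Can the loss of the best linear model be estimated, for correlated features, with a number of queries that does not grow with $d$?

(b) Can the *prediction* of that model at a test point be computed equally cheaply, without learning the model?

| Goal | Labels from a pool of size $\mathrm{poly}(d)$ | Queries (proposed) | Lower bound for queries |
|---|---|---|---|
| $\mathrm{OPT}\pm\varepsilon\operatorname{Var}y$ | $\tilde\Theta(\sqrt d)$ at constant $\varepsilon,\beta$ | $\tilde O(\beta/\varepsilon^2)$ | $\Omega(\beta/\varepsilon^2)$ |
| $(1\pm\varepsilon)\mathrm{OPT}$ | more than $d$ | $\tilde O(\beta\log^3d/\varepsilon^2)$ | $\Omega(\beta/\varepsilon^2)$ |
| Prediction error $\varepsilon\operatorname{Var}y$ | $O(d/\varepsilon)$ | $\tilde O(1/\varepsilon)$ | $\Omega(1/\varepsilon)$ |
| Prediction error $\varepsilon\,\mathrm{OPT}$ | $O(d/\varepsilon)$ | $\tilde O(\log^2d/\varepsilon)$ | $\Omega(1/\varepsilon)$ |

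*Table 1: Label complexity for log-concave features. OPT is the optimal squared loss and $\beta$ is a kurtosis bound.*

**Overview of results.**

1. We first identify the obstacles. Sparse deviations force $\Omega(\beta/\varepsilon^2)$ queries (Theorem 1). A polynomial dependence on $d$ is unavoidable for pool-based algorithms, and also for arbitrary queries under some isotropic distributions (Theorem 2).
2. We answer (a) and (b) with the bounds in Table 1 (Theorem 3). The main step shows that, under a Poincaré inequality, least-squares projection is within $\varepsilon$ in operator norm of a signed combination of measure-preserving Markov kernels, of total weight $\mathrm{polylog}(1/\varepsilon)$.
3. We extend dimension-free prediction to smooth convex losses, including logistic regression (Corollary 1).

**Related work.** Estimating the residual variance from random examples was studied by Dicker (2014), Verzelen and Gassiat (2018), and Kong and Valiant (2018). Learning the whole predictor actively takes $\Theta(d/\varepsilon)$ labels (Chen and Price 2019). Balcan et al. (2012) introduced pool-based testing. Backurs, Blum and Gupta (2020) studied questions (a) and (b) for Lipschitz functions on the line.

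Testing through random linear relations goes back to Blum, Luby and Rubinfeld (1993). Its real-valued versions (Fleming and Yoshida 2020; Arora et al. 2023) query away from the data, and are guaranteed to accept only functions that are nearly linear everywhere. Goldwasser et al. (2025) correct nearly linear functions on a convex body using uniformly distributed queries. Their guarantee holds at every point, but multiplies the error by order $d$.

Several ingredients of our proofs have precedents. Isolating degree one by a signed combination of noise operators appears in Pisier's work on $K$-convexity (see Pisier 1989) and in Saunshi et al. (2023). Conditioning on a sum was analyzed by Dembo, Kagan and Shepp (2001) and Johnson (2020). Lemma 3 adapts the projection argument of Johnson and Barron (2004). The polynomials in Lemma 1 are Appell polynomials, which also appear in Balasubramanian and Kasiviswanathan (2026).

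## 2 Setup & Preliminaries

The feature vector $x\in\mathbb R^d$ has a known distribution $\mu$. After an affine change of variables, $\mu$ is *isotropic*: it has mean $0$ and covariance $I$. A query at $x$ returns an independent label $y$ from an unknown conditional distribution, with $\mathbb Ey^2<\infty$. Deterministic labels are a special case. We count only label queries.

Let $f(x)=\mathbb E[y\mid x]$. The orthogonal projection of $L^2(\mu)$ onto affine functions is
$$Pf=\mathbb Ef+\langle\mathbb E[f(x)x],\cdot\rangle .$$
The best linear predictor is $h^*=Pf$, its residual is $r=y-h^*(x)$, and $\mathrm{OPT}=\mathbb Er^2$. Nothing is assumed about the form of $f$.

Errors are measured against $s^2=\mathbb Ez^2$. On the **absolute scale**, $z=y-\mathbb Ey$. On the **relative scale**, $z=r$. For $\varepsilon\in(0,1/10]$, there are two tasks.

- **Estimation.** Output OPT to within $\varepsilon s^2$, with probability at least $2/3$.
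- **Local prediction.** Given $x\sim\mu$, output $\hat h$ with $\mathbb E(\hat h-h^*(x))^2\le\varepsilon s^2$.

Querying $x$ itself does not solve the second task, since it reveals $f(x)$ and not $h^*(x)$.

We say $\mu$ has *Poincaré constant* $\kappa$ if $\operatorname{Var}_\mu g\le\kappa\,\mathbb E_\mu|\nabla g|^2$ for all smooth $g\in L^2(\mu)$. Isotropy forces $\kappa\ge1$.

Every isotropic log-concave distribution has $\kappa\le C$. This is the Kannan–Lovász–Simonovits conjecture, proved in recent preprints (Bizeul, Klartag and Lehec 2026, Theorem 1.1; Balasubramanian and Kasiviswanathan 2026; Song and Zhang 2026). Our proofs keep $\kappa$ explicit. Using only the earlier bound $\kappa\le C\log d$ (Klartag 2023) would cost a factor $\mathrm{polylog}(d)$.

Throughout, $d\ge2$, and $c,C$ are positive universal constants. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|_p$ for the $L^p$ norm.

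## 3 Lower Bound under Sparse Deviation

As Ghosh et al. observed, a deviation carried by a rare event escapes sampling. For squared loss, the appropriate way to exclude this is a moment condition.

**Definition 1 (Non-sparse deviation).** The variable $z$ is *$\beta$-non-sparse* if $\mathbb Ez^4\le\beta(\mathbb Ez^2)^2$.

**Theorem 1.** *For every $\mu$, every $\beta\ge4$ and either scale, estimation for $\beta$-non-sparse $z$ needs $\Omega(\beta/\varepsilon^2)$ queries. Local prediction needs $\Omega(1/\varepsilon)$ queries.*

**Proof sketch.** Let the label be nonzero with probability $1/\beta$, and raise this probability by a factor $1+5\varepsilon$. By a change of measure, the algorithm does not notice until it has seen about $1/\varepsilon^2$ nonzero labels. Full proofs of all theorems are in the appendix.

## 4 Performance of Pool-Based Algorithms

A pool-based algorithm sees $M\ge d$ independent points from $\mu$. Each carries one hidden label, and the algorithm adaptively chooses which labels to reveal.

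**Theorem 2.** *Let $d$ be sufficiently large.*

*(a) For standard Gaussian $\mu$, a pool-based algorithm needs $\Omega(\sqrt d/\log M)$ labels to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}=\operatorname{Var}y$.*

*(b) In the same setting, it needs more than $d$ labels to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}>0$.*

*(c) For some isotropic $\mu$, even an algorithm with unrestricted queries needs $\Omega(\sqrt d/\log d)$ labels to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge\frac12\operatorname{Var}y$.*

*These bounds hold for $O(1)$-non-sparse deviations, on the absolute scale in (a) and (c) and on the relative scale in (b).*

***Remark:*** Replacing the labels in the proof of (a) by their signs shows that distinguishing a Gaussian halfspace from random labels needs $\Omega(\sqrt d/\log M)$ requests. For polynomial pools this improves the $\tilde\Omega(d^{1/3})$ lower bound of Balcan et al. (2012), and matches their $\tilde O(\sqrt d)$ tester.

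***Summary:*** To beat $\sqrt d$, an algorithm must construct its own correlated queries, and it must use a property of $\mu$ beyond isotropy.

## 5 A Query Algorithm Based on Random Linear Relations

Fix an integer $K\ge2$ and a scale $\alpha>0$. There are nodes $a_0,\dots,a_K\in[-\alpha,\alpha]$ and weights $c_0,\dots,c_K$ such that
$$\sum_ic_ia_i^j=\mathbf 1\{j=1\}\quad(0\le j<K),\qquad A:=\sum_i|c_i|\le K/\alpha .\tag{1}$$
Indeed, Bernstein's inequality gives $|p'(0)|\le(K/\alpha)\max_{[-\alpha,\alpha]}|p|$ on the $K$-dimensional space of polynomials of degree below $K$. Thus $p\mapsto p'(0)$ lies in $K/\alpha$ times the convex hull of the signed point evaluations. Carathéodory's theorem gives (1).

The algorithm averages *probes*. A probe at $x$ is a random variable, computed from a few queries, whose conditional mean is close to $h^*(x)$.

### Step 1: Resampling a sum

Let $X_0,\dots,X_K$ be independent with law $\mu$. Let $Z$ be an independent smoothing vector, specified below, and set
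$$W=Z+\sum_{i=0}^Ka_iX_i .\tag{2}$$
To *resample from slot $i$ at $x$*, put $X_i=x$, draw the other summands, and compute $W$. Then draw a new collection $(Z',X_0',\dots,X_K')$ from the conditional law of the summands in (2) given $W$.

The two collections have the same weighted sum. If $x\sim\mu$, the new points are again independent with law $\mu$.

### Step 2: The absolute probe

Take $\alpha=(8\kappa K)^{-1/2}$ and $Z\sim\mathcal N(0,\Gamma)$. Choose $\Gamma$ so that $W$ has Fisher information matrix exactly $I$, which Lemma 2 shows is possible.

Draw slots $i,j$ independently, with probabilities $|c_i|/A$ and $|c_j|/A$. Resample from slot $i$ at $x$, and query the label $y'$ of $X_j'$. Also query the label $y''$ of an independent point from $\mu$. Return
$$V=y''+A^2\operatorname{sign}(c_ic_j)\,(y'-y'').\tag{3}$$

### Step 3: The relative probe

The variance of (3) depends on the size of $h^*$. We remove this dependence with exact relations, in which $h^*$ cancels.

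Take $\alpha=1$. Let $Z$ be a sum of $Km$ independent points from $\mu$, with $m=O(\kappa\log(\kappa d))$ as in Lemma 3. Now $W=\sum_la_lX_l$ is a combination of $q=K+1+Km$ points, where the added points have $a_l=1$.

For each slot $i\le K$, separately, resample all $q$ points from slot $i$ at $x$. Query the labels $y_l'$ of the new points and the labels $y_l$ of the old points other than $x$. Set
$$R_i=\sum_la_ly_l'-\sum_{l\ne i}a_ly_l,\qquad R=\sum_{i=0}^Kc_iR_i .\tag{4}$$

Define a new label oracle that returns $\tilde y=y-R$, computing a fresh $R$ at each queried point. The relative probe at $x$ is $V=R+\tilde V$, where $\tilde V$ is the probe of Step 2 for this new oracle.

> **Algorithm 1: Regression by Resampling**
>
> 1. Use the probe of Step 2 on the absolute scale, and that of Step 3 on the relative scale.
> 2. *To predict at $x$:* return the average of $L$ independent probes at $x$.
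> 3. *To estimate OPT:* draw $x\sim\mu$, query its label $y$, and compute two independent probes $V_1,V_2$ at $x$. Return the average of $(y-V_1)(y-V_2)$ over $L$ repetitions.

## 6 Query Analysis

**Theorem 3 (Guarantees for Algorithm 1).** *Let $\mu$ be isotropic with Poincaré constant $\kappa$. For estimation, assume that $z$ is $\beta$-non-sparse. The following hold for suitable $K$ and $L$.*

*(a) On the absolute scale, $K=O(\log(\kappa/\varepsilon))$. Algorithm 1 solves local prediction and estimation with, respectively,*
$$O\!\left(\frac{\kappa^2K^6}{\varepsilon}\right)\quad\text{and}\quad O\!\left(\frac{\beta\kappa^4K^{12}}{\varepsilon^2}\right)\quad\text{queries.}$$

*(b) Suppose $\mu$ is also log-concave. On the relative scale, $m=O(\kappa\log(\kappa d))$ and $K=O(\log(m/\varepsilon))$. The two query bounds are*
$$O\!\left(\frac{\kappa^2m^2K^{11}}{\varepsilon}\right)\quad\text{and}\quad O\!\left(\frac{\beta\kappa^4m^3K^{20}}{\varepsilon^2}\right).$$

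*In both cases the queries are non-adaptive, and each has marginal distribution $\mu$.*

**Implication.** For log-concave features $\kappa=O(1)$. Part (a) is then dimension-free and matches Theorem 1 up to powers of $\log(1/\varepsilon)$. Part (b) improves exponentially on the more than $d$ labels that any pool requires, and it needs no bound on the coefficients of $h^*$.

**Corollary 1.** *Let $\ell(t,y)$ be a loss with $|\partial_t\ell|\le1$, $0\le\partial_t^2\ell\le1$ and $\mathbb E|\ell(0,y)|<\infty$. For each $B\ge1$, there is an affine $h$ whose expected loss is at most $\varepsilon$ above that of every affine $g$ with $\|g\|_2\le B$. This $h$ can be predicted at $x\sim\mu$ with root mean squared error $\varepsilon$, using a number of queries that depends only on $\kappa$, $B$ and $\varepsilon$.*

## 7 Conclusion and Future work

For log-concave features, the loss and the individual predictions of the best linear model can be obtained with a dimension-free number of queries, at nearly optimal rates.

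Two limitations remain. We do not know whether the powers of $\log d$ on the relative scale are necessary. Also, our results concern labels only: the algorithm knows $\mu$, samples conditional distributions exactly, and takes $\Gamma$ from a fixed-point theorem. We claim no bound on running time. An efficient version using only unlabeled samples, and an extension to polynomial regression, would both be of interest.

---

## Proof of Theorem 1

Take labels independent of $x$, so that the two scales coincide.

For estimation, let $y$ be a random sign with probability $p$, and $0$ otherwise. Then $\mathrm{OPT}=s^2=p$ and $z$ is $(1/p)$-non-sparse. Put $p_0=1/\beta$ and $p_1=(1+5\varepsilon)/\beta$. Since $(1+\varepsilon)p_0<(1-\varepsilon)p_1$, an estimator distinguishes the two cases. The Kullback–Leibler divergence per query is at most
$$\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{34\varepsilon^2}{\beta}.$$
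Pinsker's inequality gives the claim.

For prediction, let $y\sim\mathcal N(\pm2\sqrt\varepsilon,1)$, so that $s=1$. The divergence per query is $8\varepsilon$. With fewer than $c/\varepsilon$ queries, the output has the wrong sign with probability above $1/4$ in one of the two cases. Its mean squared error then exceeds $\varepsilon$. ∎

## Proof of Theorem 2

**A change-of-measure bound.** Let $u_1,\dots,u_M$ be unit vectors with $|\langle u_i,u_j\rangle|\le\gamma$ for $i\ne j$. Under $\mathbb P_0$, let $\zeta_1,\dots,\zeta_M$ be independent standard Gaussians. Under $\mathbb P_1$, let $\zeta_i=\langle g,u_i\rangle$ with $g\sim\mathcal N(0,I)$. Suppose an algorithm adaptively reads $n\le1/(2\gamma)$ distinct coordinates. We claim that its transcript satisfies
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le C\gamma^2n^2\log M.\tag{5}$$

We may assume the algorithm is deterministic. Let $I+E$ be the Gram matrix of the $u_i$. Suppose a set $S$ of size $t<n$ has been read and the next index is $i$. Then $\|E_{SS}\|_{\rm op}\le\gamma t\le1/2$. Under $\mathbb P_1$, the next value has conditional law $\mathcal N(\nu,\sigma^2)$, where
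$$\nu=E_{iS}(I+E_{SS})^{-1}\zeta_S,\qquad 0\le1-\sigma^2=E_{iS}(I+E_{SS})^{-1}E_{Si}\le2\gamma^2t\le\gamma .$$

Let $H=\max_{j\le M}|E_{jS}\zeta_S|$. Under $\mathbb P_0$, for each fixed $j$, the sum $E_{jS}\zeta_S$ is a martingale in $t$. Its increments are conditionally Gaussian with variance at most $\gamma^2$. Hence $\mathbb E_0H^2\le C\gamma^2t\log M$. Moreover,
$$|\nu|=\left|E_{iS}\zeta_S-E_{iS}(I+E_{SS})^{-1}E_{SS}\zeta_S\right|\le H+\gamma\sqrt t\cdot2\cdot\sqrt t\,H\le2H .$$
This step contributes at most $C\,\mathbb E_0[\nu^2+(1-\sigma^2)^2]$ to the divergence. Summing over $t$ proves (5).

**(a)** Put $u_i=x_i/|x_i|$ for the pool points. With probability $0.99$ we can take $\gamma=C\sqrt{\log M/d}$. Give $x_i$ the label $|x_i|\zeta_i/\sqrt d$.

Under $\mathbb P_1$ the labels are linear, so $\mathrm{OPT}=0$. Under $\mathbb P_0$ we have $f=0$ and $\mathrm{OPT}=\operatorname{Var}y=1$. The kurtosis is bounded in both cases. By (5) and Pinsker's inequality, $c\sqrt d/\log M$ labels do not distinguish them.

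**(b)** Let $y=\langle g,x\rangle+\sigma\xi$, with standard Gaussian noise $\xi$, so that $\mathrm{OPT}=\sigma^2$. Almost surely, every set $S$ of at most $d$ pool points has a nonsingular Gram matrix $G_S$. Its labels have law $\mathcal N(0,G_S+\sigma^2I)$, which tends to $\mathcal N(0,G_S)$ in total variation as $\sigma\to0$.

A fixed pool allows finitely many query sequences, so the transcript laws converge too. Averaging over the pool by dominated convergence shows that $\sigma=0$ cannot be distinguished from a sufficiently small $\sigma>0$.

**(c)** Take $d$ independent random rotations of a centered regular simplex with vertices of norm $\sqrt d$. The uniform distribution on these $M=d(d+1)$ points is isotropic. Fix rotations for which the vectors $u_i=x_i/\sqrt d$ have $\gamma\le C\sqrt{\log d/d}$. Give $x_i$ the fixed label $\zeta_i$, and give all other points the label $0$.

Under $\mathbb P_1$, $\mathrm{OPT}=0$. Under $\mathbb P_0$, $M\cdot\mathrm{OPT}$ is chi-squared with $M-d-1$ degrees of freedom, so $\mathrm{OPT}\to1$ in probability. In both cases $\operatorname{Var}y\to1$ in probability, and $M^{-1}\sum_i\zeta_i^4$ has mean $3$. By Markov's inequality the kurtosis is $O(1)$ with probability $0.99$. Now apply (5). ∎

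## Auxiliary Lemmas for the Main Result (Theorem 3)

A *test function* is a bounded smooth function with bounded derivatives of all orders. Test functions are dense in $L^2$ of any probability measure on $\mathbb R^d$. For a random vector $Z$, let $N(Z)$ be the largest $N\ge0$ such that
$$N\,|\mathbb E\nabla\phi(Z)|^2\le\operatorname{Var}\phi(Z)\quad\text{for all test functions }\phi.\tag{6}$$
Conditioning shows that adding an independent vector cannot decrease $N$. Gaussian integration by parts shows that $N(Z)\ge\lambda_{\min}(\Sigma)$ when $Z\sim\mathcal N(0,\Sigma)$.

For $W$ as in (2), define $C_i:L^2(\mu)\to L^2(W)$ by $C_ig=\mathbb E[g(X_i)\mid W]$. Its adjoint is $C_i^*\phi(x)=\mathbb E[\phi(W)\mid X_i=x]$. Put $D=\sum_ic_iC_i$.

**Lemma 1 (Extrapolation across slots).** *Suppose $Z$ is a sum of $K$ independent vectors, each with $N\ge4\kappa\alpha^2$. Then $b(\phi)=\mathbb E\nabla\phi(W)$ extends continuously to $L^2(W)$, and*
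$$\|D^*\phi-\langle b(\phi),\cdot\rangle\|_2\le A\,2^{-K}\|\phi\|_2 .$$

*Proof.* The map $b$ extends because $N(W)>0$. It therefore suffices to consider a test function $\phi$.

Let $g_i=C_i^*\phi$ and $T_j=\mathbb E\nabla^j\phi(W)$. Differentiating under the expectation gives
$$\mathbb E_\mu\nabla^jg_i=a_i^jT_j .$$
The tensors $T_j$ are the same for every slot $i$, which is what makes extrapolation possible.

On polynomials of degree below $K$, consider the map $p\mapsto(\mathbb E_\mu\nabla^lp)_{l<K}$. It is block triangular with respect to degree, with invertible diagonal blocks. So it is a bijection onto tuples of symmetric tensors. For $j<K$, let $p_j$ be the polynomial with
$$\mathbb E_\mu\nabla^lp_j=T_j\mathbf 1\{l=j\}\qquad(l<K).$$
Since $\mu$ is centered, $p_1=\langle b(\phi),\cdot\rangle$.

The remainder $\Delta_i=g_i-\sum_{j<K}a_i^jp_j$ satisfies $\mathbb E\nabla^l\Delta_i=0$ for $l<K$, and $\nabla^K\Delta_i=\nabla^Kg_i$. Applying the Poincaré inequality entrywise, $K$ times, gives
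$$\|\Delta_i\|_2^2\le\kappa^K\,\mathbb E|\nabla^Kg_i|^2 .$$

Next apply (6) entrywise, once for each of the $K$ summands of $Z$. For every $w\in\mathbb R^d$, this gives
$$|\nabla_w^K\,\mathbb E\phi(w+Z)|^2\le(4\kappa\alpha^2)^{-K}\,\mathbb E\phi(w+Z)^2 .$$
By Jensen's inequality and $|a_i|\le\alpha$, it follows that $\mathbb E|\nabla^Kg_i|^2\le(4\kappa)^{-K}\|\phi\|_2^2$. Hence $\|\Delta_i\|_2\le2^{-K}\|\phi\|_2$.

Finally, (1) gives $D^*\phi=\sum_ic_ig_i=p_1+\sum_ic_i\Delta_i$. ∎

**Lemma 2 (Choice of $\Gamma$).** *In Step 2, there is a matrix $\frac12I\preceq\Gamma\preceq I$ for which $W$ has Fisher information matrix $I$.*

*Proof.* Let $p_\Gamma$ be the density of $W$. Its score is $\rho=-\nabla\log p_\Gamma(W)=\mathbb E[\Gamma^{-1}Z\mid W]$, and its Fisher information matrix is $J(\Gamma)=\mathbb E\rho\rho^{\mathsf T}$.

Jensen's inequality gives $J\preceq\Gamma^{-1}$. The Cramér–Rao inequality gives $J\succeq\operatorname{Cov}(W)^{-1}$. Since $\sum_ia_i^2\le(K+1)/(8\kappa K)\le1/4$, we obtain
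$$0\preceq J(\Gamma)^{-1}-\Gamma\preceq\tfrac14I .$$
Thus $\Gamma\mapsto I+\Gamma-J(\Gamma)^{-1}$ maps the compact convex set $\{\frac12I\preceq\Gamma\preceq I\}$ into itself.

This map is continuous. Indeed, $J=\int\nabla p_\Gamma\nabla p_\Gamma^{\mathsf T}/p_\Gamma$, and the integrand is continuous in $\Gamma$. By Cauchy–Schwarz, its norm at $w$ is at most
$$4\cdot2^{d/2}\,\mathbb E\big[|w-U|^2\varphi(w-U)\big],$$
where $U=\sum_ia_iX_i$ and $\varphi$ is the standard Gaussian density. This bound is integrable and does not depend on $\Gamma$.

Brouwer's theorem gives a fixed point, and at that point $J(\Gamma)=I$. ∎

**Lemma 3 (Short sums are smooth).** *Let $\mu$ be isotropic and log-concave, and let $S_k$ be a sum of $k$ independent points from $\mu$. Then $N(S_m)\ge4\kappa$ for $m=\lceil C\kappa\log(\kappa d)\rceil$.*

*Proof.* We prove a crude bound for $S_3$, and then show that $N(S_k)$ grows geometrically. We use two published facts.

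- An isotropic log-concave density $p$ satisfies $p(u)\ge e^{-Cd}\sup p$ whenever $|u|\le1/9$ (Lovász and Vempala 2007, Theorem 5.14).
- If three independent real variables have densities of total variation $b_1,b_2,b_3$, then their sum has Fisher information at most $(b_1b_2+b_1b_3+b_2b_3)/2$ (Bobkov, Chistyakov and Götze 2014).

*The bound for $S_3$.* Fix a unit vector $v$, and let $u=\pm v/9$ and $0<t<1/2$. The first fact and log-concavity give
$$p((1-t)x+tu)\ge e^{-Ctd}p(x).$$
So the density of $(1-t)X+tu$ is at most $e^{C'td}p$, and its total variation distance from $\mu$ is at most $C'td$. Comparing the two signs of $u$ and rescaling yields $\int|p(x+\tau v)-p(x)|\,dx\le Cd\tau$ for small $\tau>0$.

Let $Y$ be the projection of $X$ onto $v^\perp$. Let $b(Y)$ be the total variation of the conditional density of $\langle v,X\rangle$ given $Y$. Letting $\tau\to0$, Fatou's lemma gives $\mathbb Eb(Y)\le Cd$.

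Condition on the projections of all three summands. By the second fact and independence, the conditional Fisher information of $\langle v,S_3\rangle$ has expectation at most $Cd^2$. Integration by parts and Cauchy–Schwarz then give $|\mathbb E\partial_v\phi(S_3)|^2\le Cd^2\operatorname{Var}\phi(S_3)$. Since $v$ was arbitrary, $N(S_3)\ge c/d^2$.

*Growth.* Let $N=N(S_k)$, and let $X\sim\mu$ be independent of $S_k$. For a test function $\phi$, put
$$g(x)=\mathbb E\phi(S_k+x),\qquad u=\mathbb E\nabla g(X),\qquad\sigma^2=\operatorname{Var}g(X).$$
The law of total variance, (6) and the Poincaré inequality give
$$\begin{aligned}\operatorname{Var}\phi(S_k+X)&\ge\sigma^2+N\,\mathbb E|\nabla g(X)|^2\\&\ge\sigma^2+N|u|^2+\frac N\kappa\operatorname{Var}\big(g(X)-\langle u,X\rangle\big)\\&\ge\sigma^2+N|u|^2+\frac N\kappa(|u|-\sigma)^2\\&\ge\Big(N+\frac N{N+\kappa}\Big)|u|^2 .\end{aligned}$$
The third line uses isotropy, and the last minimizes over $\sigma$.

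Thus $N(S_{k+1})\ge(1+\frac1{5\kappa})N(S_k)$ as long as $N(S_k)\le4\kappa$. Starting from $c/d^2$, the value $4\kappa$ is reached within $C\kappa\log(\kappa d)$ steps. ∎

**Lemma 4 (Bias and noise of the probes).** *Suppose $\eta:=\sqrt{8\kappa K^3}\,2^{-K}\le1$. Let $x\sim\mu$ have label $y$, let $V$ be a probe at $x$, and put $v(x)=\mathbb E[V\mid x]$. For $p\in\{2,4\}$:*

*(a) The absolute probe satisfies*
$$\|v-h^*\|_2\le3\eta\|y-\mathbb Ey\|_2,\qquad\|V-y\|_p\le18\kappa K^3\inf_{t\in\mathbb R}\|y-t\|_p .$$

*(b) For log-concave $\mu$, the relative probe satisfies*
$$\|v-h^*\|_2\le13\eta K\sqrt q\,\|r\|_2,\qquad\|V-y\|_p\le72\kappa K^4\sqrt q\,\|r\|_p .$$

*Proof.* **(a)** Given $x$ and the slots $i,j$, the label $y'$ has mean $C_i^*C_jf(x)$. Since $\sum_ic_i=0$, formula (3) gives
$$v=Qf,\qquad Qf:=\mathbb Ef+D^*Df .$$

Let $\rho$ be the score of $W$, and define $B:L^2(\mu)\to L^2(W)$ by $Bg=\langle\mathbb E[g(x)x],\rho\rangle$. Integration by parts gives
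$$B^*\phi=\langle\mathbb E[\phi(W)\rho],\cdot\rangle=\langle b(\phi),\cdot\rangle .$$
By Lemma 2, $\mathbb E\rho\rho^{\mathsf T}=I$. Hence $B^*Bg=Pg-\mathbb Eg$ and $\|B\|_{\rm op}=1$.

The Gaussian $Z$ is a sum of $K$ independent $\mathcal N(0,\Gamma/K)$ vectors. Each has $N\ge1/(2K)=4\kappa\alpha^2$. Also $A^2\le8\kappa K^3$. Lemma 1 therefore gives $\|D-B\|_{\rm op}\le\eta$, and so
$$\|Q-P\|_{\rm op}=\|D^*D-B^*B\|_{\rm op}\le2\eta+\eta^2\le3\eta .\tag{7}$$
The operator $Q-P$ annihilates constants, which proves the bias bound.

The labels $y,y',y''$ have the same marginal law. The triangle inequality in (3) gives $\|V-y\|_p\le2(1+A^2)\|y-t\|_p$ for every $t$, which proves the noise bound.

**(b)** Here $\alpha=1$, so $A\le K$. In each resampling, $\sum_la_lX_l'=\sum_la_lX_l$. Since $h^*$ is affine and the weights agree, $\sum_la_lh^*(X_l')=\sum_la_lh^*(X_l)$. Writing $r_l,r_l'$ for the residuals, we get
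$$R_i=a_ih^*(x)+\sum_la_lr_l'-\sum_{l\ne i}a_lr_l .\tag{8}$$

Each of the two sums consists of at most $q$ independent centered copies of $r$, with weights in $[-1,1]$. Expanding second and fourth moments bounds its $L^p$ norm by $3^{1/4}\sqrt q\,\|r\|_p$. Since $\sum_ic_ia_i=1$,
$$\|R-h^*(x)\|_p\le3K\sqrt q\,\|r\|_p,\qquad\|y-R\|_p\le4K\sqrt q\,\|r\|_p .\tag{9}$$
Now $V-y=\tilde V-(y-R)$. Applying part (a) to the labels $y-R$, with $t=0$, proves the noise bound.

For the bias, let $g(x)=\mathbb E[R\mid x]$ and $\phi(W)=\mathbb E[\sum_la_lr_l'\mid W]$. Then $\|\phi\|_2\le\sqrt q\,\|r\|_2$. The last sum in (8) has mean zero given $x$, so
$$g=h^*+D^*\phi,$$
where $D$ now refers to the sum in Step 3. By Lemma 3, its smoothing vector is a sum of $K$ independent vectors with $N\ge4\kappa$. Lemma 1 then shows that $g$ is nearly affine:
$$\|g-Pg\|_2\le K2^{-K}\sqrt q\,\|r\|_2 .$$

The labels $y-R$ have regression function $f-g$, so $v=g+Q(f-g)$. Therefore
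$$v-h^*=(g-Pg)+(Q-P)(f-g).$$
By (7) and (9), the second term has norm at most $12\eta K\sqrt q\,\|r\|_2$. Adding the two bounds completes the proof. ∎

## Proof of Theorem 3

Choose $K=\lceil C\log(\kappa/\varepsilon)\rceil$ in part (a), and $K=\lceil C\log(m/\varepsilon)\rceil$ in part (b). Since $q\le3Km$, Lemma 4 gives
$$\|v-h^*\|_2\le\varepsilon s/6,\qquad\|V-y\|_p\le\Lambda\|z\|_p\quad(p=2,4).$$
In part (a), $\Lambda=O(\kappa K^3)$ and a probe uses two queries. In part (b), $\Lambda=O(\kappa K^{9/2}\sqrt m)$ and a probe uses $O(K^2m)$ queries.

**Prediction.** Given $x$, the probe is independent of $y$. Hence $\mathbb E\operatorname{Var}(V\mid x)\le\mathbb E(V-y)^2\le\Lambda^2s^2$. The average $\hat h$ of $L$ probes satisfies
$$\mathbb E(\hat h-h^*(x))^2\le\frac{\varepsilon^2s^2}{36}+\frac{\Lambda^2s^2}{L}.$$
It suffices to take $L=\lceil2\Lambda^2/\varepsilon\rceil$.

**Estimation.** Let $U=(y-V_1)(y-V_2)$. Conditional independence gives $\mathbb EU=\mathbb E(y-v(x))^2$. Since $\|r\|_2\le s$ on both scales,
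$$|\mathbb EU-\mathrm{OPT}|\le2s\|v-h^*\|_2+\|v-h^*\|_2^2\le\varepsilon s^2/2 .$$
By Cauchy–Schwarz, $\mathbb EU^2\le\|y-V\|_4^4\le\Lambda^4\beta s^4$. Take $L=\lceil12\beta\Lambda^4/\varepsilon^2\rceil$. By Chebyshev's inequality, the average is within $\varepsilon s^2/2$ of $\mathbb EU$ with probability at least $2/3$.

Multiplying $L$ by the cost of a probe gives the four query bounds. No query point depends on a label, and each has law $\mu$ by Step 1. ∎

## Proof of Corollary 1

The expected loss is convex and $1$-smooth on the affine functions, with the $L^2(\mu)$ norm. Gradient descent from $h_0=0$ takes the form
$$h_{k+1}=h_k-P\,\mathbb E[\partial_t\ell(h_k(x),y)\mid x].$$
After $T=\lceil B^2/\varepsilon\rceil$ steps, its excess loss over any affine $g$ with $\|g\|_2\le B$ is at most $B^2/(2T)\le\varepsilon$. Take $h=h_T$.

Suppose a randomized procedure $\hat h_k$ predicts $h_k$ with root mean squared error $\delta_k$. The labels $\partial_t\ell(\hat h_k(x),y)$ are bounded by $1$. Their regression function is within $\delta_k$ in $L^2(\mu)$ of the one in the displayed update.

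Use Theorem 3(a) to predict its projection with root mean squared error $2^{-T}\varepsilon$, and subtract the result from $\hat h_k(x)$. This defines $\hat h_{k+1}$, with $\delta_{k+1}\le2\delta_k+2^{-T}\varepsilon$. Since $\delta_0=0$, we get $\delta_T\le\varepsilon$. The depth and branching of this recursion depend only on $\kappa$, $B$ and $\varepsilon$. ∎
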